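# Excess Risk Bounds Against Gaussian Posteriors in Polynomial Time for Latent Gaussian Models of Bounded Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic bounds for approximate inference usually compare the learner with the best point estimate. A stronger benchmark is the Bayesian predictor of the best Gaussian posterior, but its risk is not convex in the posterior. We study when this benchmark can be reached efficiently, for a fixed likelihood and for competitors whose latent means and variances lie in a fixed bounded range. For one-parameter canonical exponential families with cumulants of at most exponential growth, the answer depends on the number of labels. With at least three labels, a learner attains expected excess log loss $\tilde O(M^k/n)$ from $n$ examples with $M$ bounded features, under arbitrary misspecification. The constant $k$ depends on the likelihood and the range. The running time is polynomial in $n$, $M$ and the Lipschitz constant of the log-likelihood at the observed labels. With two labels, there is a fixed range on which excess risk $\epsilon$ has statistical query complexity $M^{\Omega(\log(1/\epsilon))}$. The upper bound also covers sparse Gaussian process regression, including ensembles of a fixed number of posteriors. It follows from a general theorem: a smooth model that has nonsingular Fisher information, or is analytic and finitely identifiable, is dominated by a log-concave model of total mass at most one in finitely many moments of its parameter.

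## 1 Introduction

Approximate inference is used because exact inference is too expensive. A satisfactory theory should therefore give guarantees for procedures that can be computed. It should also hold when the model is wrong, and it should reflect the benefit of averaging over a posterior.

Much of the existing analysis compares the learner with a single parameter. Kakade and Ng [2] bound the regret of the exact Bayesian predictor in generalized linear models (GLM). PAC-Bayes arguments control the Gibbs risk of variational approximations [3], and fast rates for approximate posteriors in log-concave models are given in [4]. Sheth and Khardon [1] bound the risk of the variational Bayesian predictor in latent Gaussian models (LGM) against every point estimate. They leave three questions open. Can the competitor itself be a Bayesian predictor? Can one show an advantage over point estimates? Can direct minimization of the predictive loss be placed in a Bayesian framework?

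Direct loss minimization has since been developed for sparse Gaussian processes (sGP) [5, 6] and for general models [8, 9, 10]. Its risk bounds concern a global, or nearly global, optimizer. Over Gaussian posteriors the objective is not convex, and optimization is a suspected cause of its failures in practice [7]. A convex surrogate is proposed in [1], but the resulting bound compares with the surrogate risk, so it leaves a gap that does not vanish.

Two general techniques give efficient agnostic learners. Bayesian averaging is tractable when the likelihood is log-concave in the parameter [11, 12], which fails here. Polynomial approximation [14, 15] needs no convexity, but its degree grows with the accuracy. For analytic models it costs $M^{O(\log(1/\epsilon))}$, or in kernel form a power of $1/\epsilon$ that grows with the norms. For several related problems this growth of the degree is unavoidable for statistical query (SQ) algorithms [16].

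In this paper we show that under log loss a *constant* degree suffices, with no approximation error, for smooth models that are locally identifiable in the sense of Assumption 2 below. The model may have any fixed number of latent quantities per example, and in the analytic case its Fisher information may be singular. We replace the latent quantities by finitely many of their moments and take the concave envelope of the square root of the likelihood. Our main structural result is that the squared envelope still has mass at most one. Exact Bayesian inference in this lifted model is a convex volume computation, and its regret is logarithmic for arbitrary labels, without smoothing the loss.

We then apply this to the questions of [1]. For a fixed range of latent means and variances, the lifted predictor competes with every Gaussian posterior at rate $\log n/n$. This holds in sGP regression and in exponential-family GLM with at least three labels, under a growth condition on the cumulants. To our knowledge these are the first guarantees against this benchmark with cost polynomial in both the dimension and the inverse accuracy.

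Finally, we give two SQ lower bounds. For logistic and probit likelihoods the same benchmark needs superpolynomial resources. So does competing with arbitrary posteriors, for every continuous likelihood that is not a polynomial in the latent variable.

## 2 Preliminaries

### 2.1 Learning Model and Excess Risk

The learner receives $n$ i.i.d. examples $(x,y)$ from an unknown distribution $D$. Densities of $y$ are taken with respect to a $\sigma$-finite measure written $dy$. A predictor is a function $\hat p(y|x)\ge0$ with $\int\hat p(y|x)\,dy\le1$. Allowing missing mass is harmless, since normalization can only reduce the log loss. The excess risk against a competitor $p^*$ is

$$\mathcal E(\hat p,p^*)=\mathrm E_{(x,y)\sim D}\Big[\log\frac{p^*(y|x)}{\hat p(y|x)}\Big].$$

### 2.2 Latent Gaussian Models and Local Models

We use the linear LGM of [1]. It has weights $w\in\mathbb R^M$, a scalar latent variable with $p(f|w,x)=\mathcal N(f\,|\,a(x)^Tw+b(x),\sigma^2(x))$, and a likelihood $p(y|f)$. The functions $a,b,\sigma^2$ are known. In GLM, $b=\sigma^2=0$. In sGP they are determined by the mean function, the kernel and the inducing inputs.

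For $q=\mathcal N(m,V)$ with $V\succeq0$, the Bayesian predictor is $p_q(y|x)=P(y\,|\,g(x),v(x))$, where

$$P(y|g,v)=\mathrm E_{f\sim\mathcal N(g,v)}[p(y|f)],\qquad g=a^Tm+b,\qquad v=a^TVa+\sigma^2. \tag{1}$$

Point estimates are the case $V=0$. The pair $(g,v)$ is linear in the features $(a,\mathrm{vec}(aa^T),b,\sigma^2)$.

This suggests a more general setting. A *local model* is a family of positive probability densities $P(y|\theta)$, indexed by a compact box $T\subset\mathbb R^r$ with nonempty interior. Its competitors are $p_W(y|x)=P(y|Wx)$ for matrices $W$. We write

$$u(\theta,y)=\sqrt{P(y|\theta)},\qquad \bar u(y)=\max_{\theta\in T}u(\theta,y),\qquad H(\theta,z)=\int\big(u(\theta,y)-u(z,y)\big)^2dy.$$

Let $\|e\|_{C^j}$ be the largest absolute value on $T$ of a partial derivative of $e$ of order at most $j$.

**Assumption 1 (Smoothness).** *For every $y$, $u(\cdot,y)\in C^\infty(T)$. For every $j$, $\int\|u(\cdot,y)\|_{C^j}^2\,dy<\infty$.*

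**Assumption 2 (Local Identifiability).** *At least one of the following holds.*

*(A) The Fisher information $4\int\nabla_\theta u\,\nabla_\theta u^T dy$ is nonsingular at every $\theta\in T$.*

*(B) The functions $P(y|\cdot)$ extend holomorphically to a common complex neighborhood of $T$, and each distribution in the model arises from only finitely many $\theta\in T$.*

Unspecified constants depend only on $P$ and $T$. Running times count arithmetic operations and evaluations of $P$.

## 3 Exact Concave Lifts

Fix a degree $k$. Let $\phi(\theta)\in\mathbb R^d$ list the monomials in $\theta$ of degrees $1,\dots,k$, and let $\mathcal C$ be the convex hull of $\phi(T)$. For $\mu\in\mathcal C$ define

$$h(\mu,y)=\max\big\{\mathrm E_\nu[u(\theta,y)]\;:\;\nu\text{ a distribution on }T,\ \mathrm E_\nu[\phi(\theta)]=\mu\big\}. \tag{2}$$

Set $h=0$ outside $\mathcal C$. This is a moment relaxation in the spirit of [17]. It is immediate that $h(\cdot,y)$ is concave on $\mathcal C$, that $h\le\bar u$, and that

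$$h(\phi(\theta),y)^2\ge P(y|\theta). \tag{3}$$

Thus $h^2$ is log-concave in $\mu$ and dominates the model. The difficulty is that the maximizer in (2) depends on $y$, so $h^2$ could have mass greater than one. The cost of normalizing it would then be paid on every example. The next theorem rules this out.

**Theorem 1 (Exact Lift).** *Under Assumptions 1 and 2 there is a finite $k$ such that $\int h(\mu,y)^2\,dy\le1$ for all $\mu$.*

The proof uses two lemmas. The first bounds the Hellinger distance from below by a polynomial with finitely many zeros, uniformly over the model (proof in supplementary material).

**Lemma 2.** *Under Assumptions 1 and 2 there are an integer $J$ and $c>0$ with the following property. For every $z\in T$ there are $z_1,\dots,z_J\in T$, not necessarily distinct, such that*

$$H(\theta,z)\ge c\prod_{i=1}^J\|\theta-z_i\|_2^2\qquad\text{for all }\theta\in T.$$

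The second is an interpolation estimate of the type introduced by Kergin [19]. Its constant is unaffected when the points collide.

**Lemma 3.** *For $e\in C^j(T)$ and $z_1,\dots,z_j\in T$ there is a polynomial $Q$ of degree less than $j$ such that $|e(\theta)-Q(\theta)|\le\|e\|_{C^j}\prod_{i\le j}\|\theta-z_i\|_1$ on $T$.*

*Proof.* For $j=0$ take $Q=0$. For $j\ge1$ write

$$e(\theta)=e(z_1)+\sum_{l=1}^r(\theta-z_1)_l\,e_l(\theta),\qquad e_l(\theta)=\int_0^1\partial_le\big(z_1+t(\theta-z_1)\big)\,dt.$$

We have $\|e_l\|_{C^{j-1}}\le\|e\|_{C^j}$. By induction each $e_l$ has an approximation $Q_l$ for the points $z_2,\dots,z_j$. Take $Q=e(z_1)+\sum_l(\theta-z_1)_lQ_l$. $\square$

*Proof of Theorem 1.* Let $\delta_k(y)$ be the distance in $C^{2J}(T)$ from $u(\cdot,y)$ to the polynomials of degree at most $k$. Polynomials are dense in this space, so $\delta_k(y)\to0$ for each $y$. Also $\delta_k(y)\le\|u(\cdot,y)\|_{C^{2J}}$. By dominated convergence we can fix $k\ge2J$ with

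$$r^Jc^{-1}\|\delta_k\|_{L^2}\le\tfrac18. \tag{4}$$

Let $\mu\in\mathcal C$ and fix one finitely supported $\nu$ with moments $\mu$. Put $u_\nu(y)=\mathrm E_\nu[u(\theta,y)]$ and $s=\|u_\nu\|_{L^2}\le1$. If $\theta$ and $z$ are drawn independently from $\nu$, then $\mathrm E[H(\theta,z)]=2(1-s^2)$. Hence some $z\in T$ satisfies

$$\mathrm E_\nu[H(\theta,z)]\le2(1-s^2). \tag{5}$$

Let $\Pi(\theta)=\prod_i\|\theta-z_i\|_2^2$ be the polynomial given by Lemma 2 for this $z$.

For each $y$, apply Lemma 3 to the difference between $u(\cdot,y)$ and its best approximation of degree $k$, using each $z_i$ twice. Since $\|\cdot\|_1^2\le r\|\cdot\|_2^2$, we obtain a polynomial $Q_y$ of degree at most $k$ with

$$|u(\theta,y)-Q_y(\theta)|\le r^J\delta_k(y)\,\Pi(\theta)\qquad\text{on }T.$$

Any $\nu'$ with moments $\mu$ gives $Q_y$ and $\Pi$ the same expectations as $\nu$ does. Therefore

$$\mathrm E_{\nu'}[u(\theta,y)]\le\mathrm E_\nu\big[Q_y+r^J\delta_k(y)\Pi\big]\le u_\nu(y)+2r^J\delta_k(y)\,\mathrm E_\nu[\Pi].$$

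The right side does not depend on $\nu'$, so it bounds $h(\mu,y)$. Lemma 2 and (5) give $\mathrm E_\nu[\Pi]\le2(1-s^2)/c$. With (4),

$$\|h(\mu,\cdot)\|_{L^2}\le s+\tfrac12(1-s^2)=1-\tfrac12(1-s)^2\le1.\qquad\square$$

Comparing distributions with equal moments through sandwiching polynomials is a standard device [18]. Here the sandwich is narrow enough that its width is paid for by the mass lost in averaging square-root densities. This is why the degree does not depend on the target accuracy.

## 4 Concrete Bounds Against Bayesian Predictors

### 4.1 General Bounds for Local Models

Let $x\in\mathbb R^M$ with $\|x\|_\infty\le R$, and consider matrices $W\in\mathbb R^{r\times M}$ with entries in $[-B,B]$, where $B,R\ge1$. Take $k$ from Theorem 1.

We first choose an origin in $\mathcal C$. The monomials and the constant function are linearly independent on $T$, so $\mathcal C$ has an interior point $\mu_0$. For a small fixed $\gamma>0$, every $\mu$ near $\mu_0$ and every $\theta\in T$ satisfy $\mu=\gamma\phi(\theta)+(1-\gamma)\mu'$ for some $\mu'\in\mathcal C$. Concavity then gives $h(\mu,y)\ge\gamma\bar u(y)$. Hence there is $\rho\in(0,\frac12]$ such that

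$$\|\mu-\mu_0\|_\infty\le\rho\quad\Longrightarrow\quad\mu\in\mathcal C\ \text{ and }\ h(\mu,y)\ge2\rho\,\bar u(y)\text{ for all }y. \tag{6}$$

The *lifted model* has features $\tilde x=(1,x)^{\otimes k}\in\mathbb R^N$, where $N=(M+1)^k$. Its parameter is $U\in\mathbb R^{d\times N}$ and its likelihood is $h(\mu_0+U\tilde x,y)^2$. The prior $\pi$ is uniform on the matrices with entries in $[-\beta,\beta]$, where $\beta=B^k+\|\mu_0\|_\infty$. Define

$$Z_t=\mathrm E_{U\sim\pi}\Big[\prod_{i\le t}h(\mu_0+U\tilde x_i,y_i)^2\Big].$$

The Bayesian predictor $p_t$ based on the first $t-1$ examples is given by $p_t(y_t|x_t)=Z_t/Z_{t-1}$. By Theorem 1 it has mass at most one. The learner outputs $\hat p=\frac1n\sum_{t\le n}p_t$.

**Theorem 4 (Bound on Regret and Excess Risk).** *Let Assumptions 1 and 2 hold, and put*

$$\Delta_n=2+dN\log\big((n+1)NR^k\beta/\rho\big)=O\big(M^k\log(2nMBR)\big).$$

*For every sequence of examples with $\|x_t\|_\infty\le R$, and every $W$ with entries in $[-B,B]$ such that $Wx_t\in T$ for all $t$,*

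$$\sum_{t=1}^n\log\frac{p_W(y_t|x_t)}{p_t(y_t|x_t)}\le\Delta_n. \tag{7}$$

*If $\|x\|_\infty\le R$ and $Wx\in T$ hold almost surely under $D$, then $\mathrm E[\mathcal E(\hat p,p_W)]\le\Delta_n/n$.*

*Proof.* Each monomial of $Wx$ is linear in $\tilde x$, with coefficients that are products of at most $k$ entries of $W$. So there is $U_W$ in the support of $\pi$ with $\mu_0+U_W\tilde x=\phi(Wx)$ for all $x$.

We use the shrinking argument of Blum and Kalai [13]. Let $E$ be the set of matrices whose entries are at most $\rho/(NR^k)$ in absolute value. By (6), $\mu_0+U\tilde x_t\in\mathcal C$ for $U\in E$. Let $E_W=\frac n{n+1}U_W+\frac1{n+1}E$, which lies in the support of $\pi$. For $U\in E_W$, concavity, nonnegativity and (3) give

$$h(\mu_0+U\tilde x_t,y_t)\ge\tfrac n{n+1}\,u(Wx_t,y_t).$$

Thus $Z_n\ge e^{-2}\pi(E_W)\prod_tp_W(y_t|x_t)$. Since $\pi(E_W)=\big(\rho/((n+1)NR^k\beta)\big)^{dN}$ and $\prod_tp_t(y_t|x_t)=Z_n$, this proves (7).

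By (6), the ratio $Z_t/\prod_{i\le t}\bar u(y_i)^2$ lies between $\pi(E)(2\rho)^{2t}$ and $1$. Each term of (7) is therefore bounded above by a deterministic number, and its expectation exists in $[-\infty,\infty)$. That expectation is $\mathrm E[\mathcal E(p_t,p_W)]$. Jensen's inequality gives the bound for $\hat p$. $\square$

The theorem places no condition on the distribution of the labels. They affect only the running time, through

$$\Lambda(y)=\max_{\theta\in T}\|\nabla_\theta\log P(y|\theta)\|_2.$$

**Theorem 5 (Computation).** *Under the same assumptions, let $\Lambda$ bound $\Lambda(\cdot)$ at the sample labels and at $y$. With probability at least $1-\delta$, each $p_t(y|x)$ and $\hat p(y|x)$ can be computed within a factor $1\pm\epsilon$, in time polynomial in $n$, $M$, $\log(BR)$, $\Lambda$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* It suffices to approximate each $Z_t$. We use the following result [21]. Suppose a convex body is given by a membership oracle, a ball inside it and a ball containing it. Then its volume can be approximated within a factor $1\pm\epsilon$, with probability $1-\delta$, in time polynomial in the dimension, the logarithm of the ratio of the radii, $1/\epsilon$ and $\log(1/\delta)$.

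Let $K_y=\{(\mu,s):\mu\in\mathcal C,\ 0\le s\le h(\mu,y)/\bar u(y)\}$. This is the convex hull of the points $(\phi(\theta),0)$ and $(\phi(\theta),u(\theta,y)/\bar u(y))$ for $\theta\in T$. By (6) it contains the cube of half-width $\rho$ about $o=(\mu_0,\rho)$. Consider the convex body

$$\mathcal K=\big\{(U,s,s'):U\in\mathrm{supp}\,\pi,\ \ (\mu_0+U\tilde x_i,s_i),\,(\mu_0+U\tilde x_i,s_i')\in K_{y_i}\text{ for all }i\le t\big\}.$$

Integrating out $s$ and $s'$ gives

$$Z_t=(2\beta)^{-dN}\,\mathrm{vol}(\mathcal K)\prod_{i\le t}\bar u(y_i)^2.$$

The body lies between the cubes of half-widths $\rho/(NR^k)$ and $\beta$ about $O=(0,\rho,\dots,\rho)$.

To obtain a membership oracle, replace $T$ by a grid with covering radius $\zeta$. This gives polytopes $K_y'\subseteq K_y$ and $\mathcal K'\subseteq\mathcal K$. Each generating point of $K_y$ is within $C(1+\Lambda)\zeta$ of $K_y'$. The support function of $K_y-o$ is at least $\rho$ on unit vectors. Comparing support functions gives

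$$K_y'\supseteq o+(1-\gamma')(K_y-o),\qquad\gamma'=C(1+\Lambda)\zeta/\rho.$$

It follows that $\mathcal K'\supseteq O+(1-\gamma')(\mathcal K-O)$. Choosing $\gamma'=\epsilon/(dN+2t)$ gives $\mathrm{vol}(\mathcal K')\ge(1-\epsilon)\mathrm{vol}(\mathcal K)$.

The grid has polynomial size because $r$ is fixed. Membership in $\mathcal K'$ is then decided by $2t$ convex hull tests in the fixed dimension $d+1$. The numbers $\bar u(y_i)$ only rescale coordinates, so they can be replaced by the maxima over the grid, which are within a constant factor. $\square$

### 4.2 Applications to Gaussian Posteriors

We return to the local model (1), with $T=[g_0,g_1]\times[v_0,v_1]$ and $v_0\ge0$. Assume that $\|a(x)\|_\infty$, $|b(x)|$ and $\sigma^2(x)$ are at most $R$. Call $q=\mathcal N(m,V)$ *admissible* if the entries of $m$ and $V$ lie in $[-B,B]$ and $(g(x),v(x))\in T$ almost surely.

Write $\ell_j=\partial_f^jp/p$. Call a likelihood *tame* if it is positive and smooth in $f\in\mathbb R$, every derivative of each $p(y|\cdot)$ grows at most exponentially, and for all $j,l$ there is $C$ with

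$$\int|\ell_j(y,f)|^l\,p(y|f)\,dy\le Ce^{C|f|}.$$

Consider an exponential family $p(y|f)=e^{yf-A(f)}$ with $A$ finite on $\mathbb R$. It is tame if each cumulant $A^{(j)}(f)$ grows at most exponentially in $|f|$. Indeed, $\ell_j$ is a polynomial in $y$ and the cumulants, and the moments of $y$ are polynomials in the cumulants. This includes the Gaussian, Poisson and binomial likelihoods. The Student-$t$ location family is also tame, because each $\ell_j$ is bounded. We have (proof in supplementary material):

**Lemma 6.** *For a tame likelihood, the local model (1) satisfies Assumption 1. It satisfies Assumption 2(A) if the likelihood is also a location family, or an exponential family whose base measure has at least three points in its support.*

The features in (1) have dimension $M^2+M+2$ and entries bounded by $R^2$. Theorems 4 and 5 therefore give the following, after renaming $k$.

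**Corollary 7 (Bound Against Gaussian Posterior Competitors).** *Fix $T$ and a tame likelihood that is a location family or an exponential family with at least three labels. There are constants $k,C$ such that for every $D$ and every admissible $q$,*

$$\mathrm E[\mathcal E(\hat p,p_q)]\le\frac{C\,M^k\log(2nMBR)}{n}. \tag{8}$$

*The predictor $\hat p$ can be evaluated in the time stated in Theorem 5.*

**GLM:** For the Gaussian and Poisson likelihoods, $\Lambda(y)=O(1+y^2)$. For Student-$t$, and for tame exponential families with labels in a bounded set, $\Lambda(y)=O(1)$ (see supplementary material).

**Sparse GP:** In the conjugate case, $P(y|g,v)=\mathcal N(y|g,v+\sigma_Y^2)$. Theorem 14 of [1] treats this model with bounded labels. Its $n^{-1/2}$ term has no explicit dependence on $M$, but it compares with a surrogate that exceeds the true loss by at least $1/2$. Corollary 7 compares with the true loss and allows arbitrary labels.

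The bound also gives an advantage over point estimates whenever some admissible posterior has one. For example, take $a=\sigma_Y=1$, $b=\sigma^2=0$ and $y\sim\mathcal N(0,2)$, with $(0,1)\in T$. Every point estimate has excess risk at least $(1-\log2)/2$ against $q=\mathcal N(0,1)$, while the right side of (8) tends to zero.

**Ensembles:** Averaging several posteriors gives a model whose Fisher information is singular wherever two members agree. Such models are covered by Assumption 2(B).

**Corollary 8.** *Fix $T$, a Gaussian likelihood and an integer $J_0$. The conclusions of Corollary 7 hold against every uniform mixture of $J_0$ admissible Gaussian posteriors, with constants that also depend on $J_0$.*

*Proof.* Use the local model $P=\frac1{J_0}\sum_i\mathcal N(y|g_i,v_i+\sigma_Y^2)$ on $T^{J_0}$. Each derivative of $P$ is bounded by a polynomial in $|y|$ times $P$, and $\max_\theta P$ has Gaussian tails. This gives Assumption 1, and $\Lambda(y)=O(1+y^2)$. The model is holomorphic where $\mathrm{Re}\,v_i>-\sigma_Y^2$. A finite normal mixture determines its mixing distribution [24], so the parameters are determined up to permutation. Apply Theorems 4 and 5. $\square$

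## 5 Lower Bounds

This section shows that Corollary 7 fails for SQ learners when there are two labels, or when the posterior is unrestricted. An SQ learner with tolerance $\tau$ accesses $D$ only by submitting functions of $(x,y)$ with values in $[-1,1]$. It receives their expectations up to an adversarial error $\tau$. We embed sparse parities, following [23], and use the Fourier argument of [22].

Let $x$ be uniform on $\{0,1\}^M$. For a set $S$ of $k$ coordinates let $\chi_S(x)=\prod_{j\in S}(1-2x_j)$. Let $D_S$ draw $y$ from $p_0(y)+\chi_S(x)p_1(y)$, where $p_0$ is a density, $|p_1|\le p_0$ and $\int p_1\,dy=0$. Define the *gain* of a predictor as $\mathrm E_{D_S}[\log(\hat p/p_0)]$. Excess risk is the competitor's gain minus the learner's gain.

**Lemma 9.** *Suppose an SQ learner makes $Q$ queries and has expected gain at least $\epsilon$ on every $D_S$. Then*

$$Q/\tau^2\ge\epsilon\binom Mk-\binom Mk^{1/2}. \tag{9}$$

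*Proof.* Let $L=\binom Mk$. Fix the learner's random bits, and answer all queries as if $y\sim p_0$ independently of $x$. For a query $F$, the error of this answer under $D_S$ is the Fourier coefficient at $S$ of $x\mapsto\int F(x,y)p_1(y)\,dy$. This function is bounded by one. By Parseval's identity, all answers are valid except for at most $Q/\tau^2$ sets $S$.

Since $\log t\le t-1$, the gain of any $\hat p$ is at most the Fourier coefficient at $S$ of $x\mapsto\int\hat p(y|x)\,p_1(y)/p_0(y)\,dy$. This function is also bounded by one, so gains never exceed one. On the non-exceptional sets the learner outputs one and the same predictor. By Parseval and Cauchy–Schwarz its gains sum to at most $\sqrt L$. Averaging over the random bits gives $\epsilon L\le Q/\tau^2+\sqrt L$. $\square$

**Theorem 10 (Two Labels).** *Consider GLM with $M+1$ weights and the logistic or probit likelihood. Let $T=[-1,1]\times[v_0,v_0+1]$ with $v_0\ge0$, and let $R=1$ and $B=1+v_0$. There is $c>0$, depending only on $v_0$, with the following property. An SQ learner with expected excess risk at most $\epsilon$ against all admissible $q$, for all $D$, satisfies (9) whenever $1\le k\le\min(M,c\log(1/\epsilon))$.*

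*Proof.* Write $p(y|f)=\psi(yf)$ for $y=\pm1$. Take $p_0=\frac12$ and $p_1(y)=y/4$, so that $\mathrm E[y|x]=\chi_S(x)/2$. Let $a(x)=(x,1)$ and $m=(0,\dots,0,t)$ with $0<t\le\frac12$. Let $V$ be diagonal, with entries $1/k$ on $S$, entry $v_0$ in the last position, and zeros elsewhere. Then $g=t$ and $v=v_0+\frac1k\sum_{j\in S}x_j$, so $q=\mathcal N(m,V)$ is admissible.

Write $p_q(y|x)=(1+yG(x))/2$ and $\kappa(v)=\mathrm E_{f\sim\mathcal N(0,v)}[\psi'(f)]$. Symmetry gives $P(1|0,v)=\frac12$. Since $0\le\psi'\le\frac12$ and $|\psi''|\le1$, Taylor's theorem gives

$$|G|\le t,\qquad|G-2t\kappa(v)|\le t^2.$$

Let $\Phi(\omega)$ be the characteristic function of the density $\psi'$. It equals $\pi\omega/\sinh(\pi\omega)$ in the logistic case and $e^{-\omega^2/2}$ in the probit case. Fourier inversion gives $\kappa(v)=\frac1{2\pi}\int\Phi(\omega)e^{-v\omega^2/2}d\omega$. By independence of the coordinates of $x$,

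$$c_k:=\mathrm E[\chi_S\,\kappa(v)]=\frac1{2\pi}\int\Phi(\omega)\,e^{-v_0\omega^2/2}\Big(\frac{1-e^{-\omega^2/(2k)}}2\Big)^kd\omega.$$

The integrand is nonnegative. Restricting to $\sqrt k\le\omega\le\sqrt k+1$ shows that $c_k\ge e^{-Ck}$. Also $c_k\le\frac12$.

Using $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, the gain of $p_q$ is at least

$$\tfrac12\mathrm E[\chi_SG]-t^2\ge tc_k-\tfrac32t^2.$$

At $t=c_k/3$ this equals $c_k^2/6$. For small enough $c$, the condition on $k$ implies $\epsilon\le c_k^2/12$. The learner's expected gain is then at least $\epsilon$, and Lemma 9 applies. $\square$

Since $k$ is unbounded as $\epsilon\to0$, no SQ learner has both $Q$ and $1/\tau$ polynomial in $M$ and $1/\epsilon$. Every exponential family with two labels is logistic after an affine change of $f$. Corollary 7 and Theorem 10 therefore cover all nondegenerate exponential families with cumulants of at most exponential growth. In particular, the binomial likelihood is tractable with two trials and SQ-hard with one. The obstruction is the failure of Assumption 2: with one trial, the whole segment $g=0$ yields the same prediction.

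**Remark 1.** For $v_0>0$, the order of the exponent in Theorem 10 is attained by the method of [15]. The log-odds of $P$ are analytic near $T$. They are therefore within $\epsilon$ of a polynomial of degree $O(\log(1/\epsilon))$ with coefficients polynomial in $1/\epsilon$. Logistic regression on the corresponding monomials costs $(2MBR)^{O(\log(1/\epsilon))}$.

**Theorem 11 (Unrestricted Posteriors).** *Let $p(y|\cdot)$ be continuous on a compact interval $I$. Suppose there is no degree $j$ such that it is a polynomial of degree at most $j$ for almost every $y$. Then for each $k\ge1$ there is $\epsilon_k>0$, independent of $M$, with the following property. Consider GLM with $M+1$ weights, $M\ge k$, and competitors that are uniform mixtures of $2^{k+1}$ point estimates with latent values in $I$. An SQ learner with expected excess risk at most $\epsilon_k$ against all of them satisfies (9) with $\epsilon=\epsilon_k$. This holds even if the data are generated by one of the competitors.*

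*Proof.* Let $s$ be uniform on $\{\pm1\}^k$. For $f_0,t$ with $[f_0-kt,f_0+kt]\subseteq I$, put

$$p_0(y)=\mathrm E\Big[p\big(y\,\big|\,f_0+t\textstyle\sum_js_j\big)\Big],\qquad p_1(y)=\tfrac12\,\mathrm E\Big[\textstyle\prod_js_j\cdot p\big(y\,\big|\,f_0+t\sum_js_j\big)\Big].$$

The function $p_1$ is a multiple of a $k$th finite difference of $p(y|\cdot)$. A continuous function whose $k$th differences all vanish is a polynomial of degree less than $k$. By continuity it is enough to test countably many pairs $(f_0,t)$. So for some pair, $p_1$ is nonzero on a set of positive measure. Fix this pair.

Let $a(x)=(1-2x_1,\dots,1-2x_M,1)$. Draw signs $(s_j)_{j\in S}$ with probabilities $2^{-k}(1+\frac12\prod_js_j)$. Set $w_j=ts_j$ on $S$, set $w_{M+1}=f_0$, and let the other weights be zero. The law of $w$ is a uniform mixture of $2^{k+1}$ points, counted with multiplicity. Substituting $s_j\mapsto s_j(1-2x_j)$ shows that its Bayesian predictor is exactly $p_0+\chi_Sp_1$.

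Its gain on $D_S$ is $\frac12\mathrm{KL}(p_0+p_1\|p_0)+\frac12\mathrm{KL}(p_0-p_1\|p_0)>0$. Let $\epsilon_k$ be half of this number and apply Lemma 9. $\square$

For the Gaussian likelihood, the theorem shows that an SQ learner for the problem of Corollary 8 needs an exponent that grows at least logarithmically in $J_0$.

## 6 Discussion

Within a fixed latent range, the results address the three questions of [1]. For the likelihoods of Corollary 7, the competitor can be the Bayesian predictor of any admissible Gaussian posterior. The learner inherits whatever advantage that predictor has over point estimates. Moreover, the benchmark of direct loss minimization is reached by exact Bayesian averaging, in a larger model where averaging is tractable. The lower bounds show that the answer changes for binary classification and for unrestricted posteriors.

Several limitations remain. The output is a predictor, and it does not come with a posterior over the original weights. The degree $k$ depends on the likelihood and on the range, and we have not estimated it. The algorithm establishes polynomial complexity and is not intended for practical use. The lower bounds apply to SQ learners only.

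Finally, Assumption 2 is sufficient but not necessary, since a model may ignore one of its coordinates. It would be interesting to characterize the tractable models in which a continuum of parameters gives the same distribution. Gaussian posteriors with an asymmetric binary link are a first open case.

# Supplementary Material

## A Details for Section 3

**Proof of Lemma 2.** It suffices to find $c'>0$ and integers $J',m\ge1$ such that every $z\in T$ has a nonempty set $Z\subset T$ of at most $J'$ points with

$$H(\theta,z)\ge c'\,\mathrm{dist}(\theta,Z)^{2m}\qquad\text{for all }\theta\in T. \tag{10}$$

Indeed, pad $Z$ to a list of $J'$ points and repeat each point $m$ times. The resulting product is at most $\mathrm{dist}(\theta,Z)^{2m}\,\mathrm{diam}(T)^{2m(J'-1)}$.

*Case (A).* By Assumption 1 the Fisher information is continuous, so it is uniformly positive definite on $T$. The same assumption bounds the $L^2$ norm of the first-order Taylor remainder of $u$ by $C\|\theta-\theta'\|_2^2$. Hence there are $c_1,\rho_1>0$ such that

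$$\sqrt{H(\theta,\theta')}\ge c_1\|\theta-\theta'\|_2\qquad\text{whenever }\|\theta-\theta'\|_2<\rho_1.$$

Choose points greedily. Let $z_j$ minimize $H(\cdot,z)$ over the points of $T$ at distance at least $\rho_1$ from $z_1,\dots,z_{j-1}$, and stop when no such point remains. The chosen points are $\rho_1$-separated, so their number is bounded independently of $z$.

Given $\theta$, let $j$ be the first index with $\|\theta-z_j\|_2<\rho_1$. Then $\theta$ was a candidate when $z_j$ was chosen, so $H(z_j,z)\le H(\theta,z)$. The triangle inequality gives

$$c_1\|\theta-z_j\|_2\le\sqrt{H(\theta,z_j)}\le2\sqrt{H(\theta,z)}.$$

This is (10) with $m=1$.

*Case (B).* We first replace $H$ by an analytic function. Fix a small compact complex neighborhood of $T$ inside the common domain. Let $A_1(y)$ be one plus the maximum of $|P(y|\cdot)|$ on it. Fix $\theta_0\in T$ and define

$$\Gamma(\theta,z)=\int\big(P(y|\theta)-P(y|z)\big)^2\,\frac{\min(1,P(y|\theta_0))}{4A_1(y)^2}\,dy.$$

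The integrand is holomorphic and has an integrable bound, so $\Gamma$ is analytic near $T\times T$. On $T\times T$ we have $\Gamma\le H$, because $(u(\theta,y)+u(z,y))^2\le4A_1(y)$. Also, $\Gamma(\cdot,z)$ vanishes only where the two distributions coincide, so it has finitely many zeros.

We use the following standard facts about the o-minimal structure $\mathbb R_{\mathrm{an}}$ [20].

1. The restriction to a compact box of a function analytic near that box is definable. Definability is preserved by first-order constructions, including minima and suprema over definable sets.
2. For a definable family of continuous functions on a compact interval, there is $J''$ such that each member is monotone on each piece of some partition with at most $J''$ endpoints.
3. If a definable function $\omega\ge0$ tends to $0$ as $\epsilon\downarrow0$, then $\omega(\epsilon)\le C\epsilon^\alpha$ for some $\alpha>0$ and all small $\epsilon$.

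For each coordinate $i$ define

$$\Gamma_{i,z}(t)=\min\{\Gamma(\theta,z):\theta\in T,\ \theta_i=t\}.$$

This function is definable and jointly continuous in $(z,t)$. For each $z$ it has finitely many zeros. Let $\omega(\epsilon)$ be the supremum, over $i$ and $z$, of the lengths of intervals on which $\Gamma_{i,z}\le\epsilon$. Then $\omega$ is definable, bounded and nondecreasing.

We claim that $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$. Otherwise there are $\epsilon_l\to0$, points $z^{(l)}$, and intervals of length bounded below on which $\Gamma_{i,z^{(l)}}\le\epsilon_l$, for one fixed $i$. Along a subsequence the points converge to some $z$ and the endpoints of the intervals converge. By continuity $\Gamma_{i,z}$ vanishes on an interval of positive length, a contradiction. Fact 3 and boundedness now give an integer $m$ with $\omega(\epsilon)\le C\epsilon^{1/(2m)}$ for all $\epsilon\ge0$.

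Given $z$, let $Z_i$ be the set of endpoints from Fact 2 for $\Gamma_{i,z}$. Let $Z=Z_1\times\dots\times Z_r$, which has at most $(J'')^r$ points. For $\theta\in T$, the coordinate $\theta_i$ lies in a piece on which $\Gamma_{i,z}$ is monotone. Between $\theta_i$ and one endpoint of this piece, $\Gamma_{i,z}$ is at most $\Gamma_{i,z}(\theta_i)\le\Gamma(\theta,z)$. Hence $\mathrm{dist}(\theta_i,Z_i)\le\omega(\Gamma(\theta,z))$ for each $i$, and

$$\mathrm{dist}(\theta,Z)\le\sqrt r\,C\,H(\theta,z)^{1/(2m)}.$$

This is (10). $\square$

## B Details for Section 4

**Proof of Lemma 6 (Smoothness).** Write $f=g+\sqrt v\,\xi$ with $\xi$ standard normal. For $v>0$ the heat equation gives

$$\partial_g^i\partial_v^jP=2^{-j}\,\mathrm E_\xi[\ell_{i+2j}\,p].$$

By the growth condition the right side is continuous up to $v=0$. Since $P>0$, it follows that $\sqrt P\in C^\infty(T)$.

Each derivative of $\sqrt P$ is a linear combination of terms

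$$\sqrt P\,\prod_{i=1}^l\frac{\mathrm E_\xi[\ell_{j_i}p]}{P}.$$

Each ratio is a posterior expectation of $\ell_{j_i}$ given $y$. For $l\ge1$, the arithmetic-geometric mean inequality and Jensen's inequality bound the square of the term by $\sum_i\mathrm E_\xi[\ell_{j_i}^{2l}p]$. For $l=0$ the square is $\mathrm E_\xi[p]$. So it suffices to show that $\int\sup_T\mathrm E_\xi[F(y,f)]\,dy<\infty$ for $F=\ell_j^{2l}p$ with $l\ge0$.

On $T$ we have $|f|\le L_\xi:=C(1+|\xi|)$, and so

$$F(y,f)\le F(y,0)+\int_{-L_\xi}^{L_\xi}|\partial_fF(y,t)|\,dt.$$

Since $\partial_f\ell_j=\ell_{j+1}-\ell_1\ell_j$, the derivative $\partial_fF$ is $p$ times a polynomial in $\ell_1,\ell_j,\ell_{j+1}$. By Hölder's inequality and tameness, the integral over $y$ of the right side is at most $C'e^{C'L_\xi}$. This has finite expectation in $\xi$.

**Proof of Lemma 6 (Fisher information).** If the information is singular at $(g,v)$, there is $(\alpha_1,\alpha_2)\ne0$ such that

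$$\mathrm E_{f\sim\mathcal N(g,v)}\big[\alpha_1\partial_fp(y|f)+\alpha_2\partial_f^2p(y|f)\big]=0\qquad\text{for almost every }y. \tag{11}$$

For a location family, take the Fourier transform in $y$. The result is $i\alpha_1\omega-\alpha_2\omega^2$ times the characteristic function of $P(\cdot|g,v)$. A characteristic function is nonzero near the origin, so $\alpha_1=\alpha_2=0$, a contradiction.

For an exponential family, the left side of (11) is continuous in $y$. It therefore vanishes at three support points $y_1<y_2<y_3$.

If $v=0$, it equals $p(y|g)$ times

$$\alpha_1(y-A'(g))+\alpha_2\big((y-A'(g))^2-A''(g)\big).$$

This is a nonzero polynomial of degree at most two, so it cannot have three zeros.

If $v>0$, integration by parts gives a nonzero polynomial $Q$ of degree at most two with

$$\int e^{y_if}\,Q(f)\,e^{-A(f)}\mathcal N(f|g,v)\,df=0,\qquad i=1,2,3.$$

Suppose $Q$ changes sign at $j\le2$ points. Choose a nontrivial combination $F$ of $e^{y_1f},\dots,e^{y_{j+1}f}$ that vanishes at these points. By Rolle's theorem such a combination has at most $j$ real zeros, counted with multiplicity. So $F$ changes sign exactly where $Q$ does. Then $FQ$ has constant sign and finitely many zeros, and its integral against $e^{-A(f)}\mathcal N(f|g,v)$ is nonzero. This contradicts the last display. $\square$

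**Bounds on $\Lambda$.** The gradient of $\log P$ is the posterior expectation of $(\ell_1,\ell_2/2)$. For Student-$t$ both functions are bounded. For a tame exponential family the gradient is continuous in $(y,g,v)$, so it is bounded on bounded label sets. For the Gaussian likelihood, $\Lambda(y)=O(1+y^2)$ follows from the closed form of $P$.

For the Poisson likelihood, $|\ell_1|+|\ell_2|\le C(1+y^2+e^{2f})$, which settles the case $v=0$. For $v>0$, the log posterior density of $f$ has slope at most $-3$ beyond $f_1=\max(g,\log(y+3))$. Conditionally on $f\ge f_1$, the variable $f-f_1$ is therefore stochastically dominated by an exponential variable of rate $3$. Hence the posterior mean of $e^{2f}$ is at most $3e^{2f_1}=O(1+y^2)$.
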